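# Tight Mask-Refresh Complexity of Sparse Zeroth-Order Optimization for High-Dimensional Smooth and PL Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) methods such as WIS-MeZO perturb only the $d_{\rm eff}$ coordinates in a mask, and their dynamic variants choose a new mask every $\tau$ steps. The guarantees for WIS-MeZO require one mask to retain a fraction of the gradient energy throughout training. We determine what is possible when a fraction $\rho$ is guaranteed only at each refresh. Let $\Lambda=L\Delta/\epsilon^2$ for finding a stationary point of a smooth objective, and $\Lambda=(L/\mu)\log(\Delta/\epsilon)$ under the Polyak–Łojasiewicz (PL) condition. With noiseless evaluations, the optimal worst-case number of steps is $\Theta((d_{\rm eff}+\tau)\Lambda/\rho)$, and $\Theta(\Lambda/\rho)$ refreshes are needed even when evaluations within a mask are unlimited. These results assume that $\rho$ lies between the mask density and $1/2$, that $\tau,d_{\rm eff}\ge\log_2(1/\rho)$, that the accuracy and condition ratios exceed absolute constants, and that $d_{\rm eff}/\rho\gtrsim\Lambda\log\Lambda$. They follow from a lower bound for randomized algorithms that observe the objective on entire affine subspaces and pay only for their dimensions. The hard objective hides a descent path in a public tree of decoy directions.

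## 1 Introduction

WIS-MeZO (Wen et al., 2026) restricts the perturbations of MeZO (Malladi et al., 2023) to a mask chosen by Wanda scores (Sun et al., 2024). Its convergence bounds for smooth objectives (their Theorem 5.8) and PL objectives (their Theorem A.2) scale with $d_{\rm eff}/\rho_{\min}$. Here $\rho_{\min}$ is the smallest fraction of gradient energy that the fixed mask captures along the run. Optimizing the masked coordinates tends to remove exactly this energy, so it is natural to refresh the mask. The variant WISD-MeZO does so every $\tau$ steps, and is left without an analysis.

This raises the question of how much progress one mask can yield when it is held for a long time. Query lower bounds do not answer it, because the restriction of an objective to a mask contains far more than $d_{\rm eff}$ numbers. For example, $O(r^{-2})$ masks of density $r$ reveal every coefficient of a quadratic, whatever its condition number. A method might similarly hope to extract many gradient steps from each mask.

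We show that in the worst case it cannot. In high dimension, complete knowledge of the objective on a mask is worth a constant number of masked gradient steps. We prove the following, all in the regime of Assumption 5.4.

- **A lower bound for subspace access.** Suppose that an algorithm sees $f:\mathbb R^d\to\mathbb R$ on adaptively chosen affine subspaces of dimension at most $(1-\delta)d$, and may also request bits about the full gradient there. It must spend $\Omega_\delta(d\Lambda)$ in total on calls, dimensions and bits. For PL objectives this includes the full factor $\log(\Delta/\epsilon)$.
- **The optimal rate for refreshed masks.** If each new mask captures a fraction $\rho\in[r,1/2]$ of the current gradient energy and $\tau,d_{\rm eff}\ge\log_2(1/\rho)$, the optimal number of noiseless steps is $\Theta((d_{\rm eff}+\tau)\Lambda/\rho)$. An extension of the WIS-MeZO bounds that assumes capture only at refreshes can neither improve the factor $d_{\rm eff}/\rho$ nor avoid the additional term $\tau/\rho$.
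- **Oracle masks and ordinary queries.** For densities bounded away from one, the exact top-energy mask saves at most a factor $O(\log(\mathrm e/r))$ in worst-case refreshes over a random mask. For ordinary exact-value queries, the randomized complexity of PL minimization is $\Theta(d(L/\mu)\log(\Delta/\epsilon))$.

## 2 Related Work

**Lower Bounds for Local Oracles.** Carmon et al. (2020) prove that finding a stationary point takes $\Omega(L\Delta/\epsilon^2)$ gradient queries. Yue et al. (2023) prove the first-order bound $\Omega((L/\mu)\log(1/\epsilon))$ under the PL condition, and Masiha et al. (2026) treat more general PL exponents. The closest result to ours is by Xia & Yuan (2026), who show that randomized algorithms need $\Omega(dL\Delta/\epsilon^2)$ exact function values in high dimension. Zhang et al. (2026) obtain a related stochastic bound on balls. Peng et al. (2026) allow gradient projections charged by rank, prove the deterministic bound, and leave the randomized one open. All these oracles are local. Our theorem allows nonlocal information, covers the open rank-charged case, and multiplies the PL bound by the dimension.

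**Sparse and Subspace Optimization.** Several methods keep a subspace for many steps before replacing it (Zhao et al., 2024; Chen et al., 2025; Yu et al., 2025). Lower bounds are known for oblivious linear iterations with coordinate-descent oracles (Arjevani & Shamir, 2016) and for random-subspace approximations of convex problems (Lacotte & Pilanci, 2020). We place no restriction on how subspaces are chosen or used. Our upper bounds are the standard analysis of randomized block descent (Nesterov, 2012), included to show tightness.

**Origins of the Construction.** Hidden descent paths are classical in local search (Aldous, 1983) and have been used for stationary points (Bubeck & Mikulincer, 2020). A separate block of variables holding one fresh direction per stage, together with a stage-by-stage simulation of the oracle, appears in Xia & Yuan (2026); see also Zhang et al. (2026). Our locks play that role. The smoothing is due to Lasry & Lions (1986). The ingredient that handles whole subspaces is a family of cones over a public random tree, similar in spirit to a tree code (Schulman, 1996).

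## 3 Preliminaries

### 3.1 Objectives and Tasks

Every objective $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and satisfies $f(0)-f^*\le\Delta$, where $f^*=\inf f$. Evaluations are exact. We study two tasks.

- **Stationarity.** Find $x$ with $\|\nabla f(x)\|\le\epsilon$. Set $\Lambda=L\Delta/\epsilon^2$.
- **PL minimization.** Given that $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere, find $x$ with $f(x)-f^*\le\epsilon$. Set $\Lambda=(L/\mu)\log(\Delta/\epsilon)$.

An algorithm *solves* a task if it succeeds with probability at least $1/2$ on every instance. Algorithms may be randomized and may use arbitrary measurable decision rules.

### 3.2 Masks, Epochs and Energy Capture

Identify $\mathbb R^d$ with $\mathbb R^{m\times n}$. A mask $\mathbf M$ selects $k$ entries in each row, so $r=k/n$ and $d_{\rm eff}=mk$. A *selector* $\mathsf S$ maps gradients to masks. The pair $(f,\mathsf S)$ has *capture* $\rho$ if

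$$\|\mathsf S(\nabla f(\mathbf W))\odot\nabla f(\mathbf W)\|^2\ge\rho\|\nabla f(\mathbf W)\|^2\qquad\text{for every }\mathbf W.$$

An *epoch method* repeats the following operations.

1. It chooses any point $\mathbf W$. If a selector is available, it receives $\mathsf S(\nabla f(\mathbf W))$.
2. It chooses a mask $\mathbf M$, which need not be the one received.
3. It takes $\tau$ steps. Each step evaluates $f$ at two points that differ from $\mathbf W$ only on $\mathbf M$.

When $\tau=\infty$, the method receives the values at all such points. Its final output is unrestricted.

For a linear layer with fixed inputs and a black-box loss, the Wanda scores are known functions of the current weights. In this setting WISD-MeZO is an epoch method, and WIS-MeZO is one with a single epoch.

### 3.3 The Slice Oracle

Fix $\delta\in(0,1/2]$. A *call* specifies an affine subspace $\mathcal S$ with $\dim\mathcal S\le(1-\delta)d$, called a *slice*, and a $b$-bit function of the vector field $\nabla f|_{\mathcal S}$. The oracle returns the entire function $f|_{\mathcal S}$ and these $b$ bits. We also allow $b=\infty$, which returns the full gradient at every point of $\mathcal S$. The call costs

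$$\min\{d,\;1+\dim\mathcal S+b\}.$$

An algorithm has *budget* $Q$ if its total cost never exceeds $Q$. An ordinary function evaluation is a call of cost one.

## 4 Methodology

Chain constructions hide a future direction $u$ by making it nearly orthogonal to each query. This does not work for slices. The point $(\mathbf M\odot u)/\|\mathbf M\odot u\|^2$ is supported on the mask and has inner product one with $u$, yet for a random unit vector $u$ its norm is only about $r^{-1/2}$. We instead make each stage visible only near a narrow set of cones, which a slice is likely to miss entirely.

The construction has a depth $N\ge4$ and a decay parameter $\lambda\ge1$. Set

$$\theta=\frac{\sqrt\delta}{200},\qquad K=\Big(\frac{120}{\theta}\Big)^2\Big(2+\frac{144}{\theta^2}\Big),\qquad d_2=\lceil\delta d/4\rceil,\qquad d_1=d-d_2,$$

and write $x=(x',x'')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$.

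### 4.1 A Public Tree of Decoy Directions

Take the complete rooted tree of depth $N$ with $J=d^5$ children per internal vertex. Each non-root vertex $v$ carries a unit vector $u_v\in\mathbb R^{d_1}$. A *branch from $v$* is a downward path that starts at $v$ and ends at a leaf. Its span is the span of its vectors. A linear subspace $E$ *exposes* $v$ if the span of some branch from $v$ contains a unit vector within distance $12\theta$ of $E$.

**Lemma 4.1 (Decoy Tree).** *There is $C_0=C_0(\delta)$ such that, if $d/\log d\ge C_0N$, the vectors can be chosen with the following properties.*

1. *The vectors along each root-to-leaf path are orthonormal.*
2. *If $e,\tilde e$ lie in the spans of branches from two distinct siblings, then $|\langle e,\tilde e\rangle|\le\frac12\|e\|\|\tilde e\|$.*
3. *Each subspace of dimension at most $(1-\delta)d+2$ exposes at most $d^2$ children of any vertex.*

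We fix such a tree and give it to the algorithm. For a branch $\pi$, let $O_\pi$ be the set of nonnegative combinations of its vectors, and let

$$\varphi_\pi(e')=\Big(\sum_{v\in\pi}\langle u_v,e'\rangle_+^2\Big)^{1/2}$$

be the length of the projection of $e'$ onto $O_\pi$. Define the closed cone

$$\mathcal C_\pi=\big\{(e',e''):\ \operatorname{dist}(e',O_\pi)\le\theta\varphi_\pi(e'),\ \ \|e''\|\le\varphi_\pi(e')\big\}.\tag{1}$$

### 4.2 The Hidden Path and Its Locks

Draw a uniformly random root-to-leaf path $v_1,\dots,v_N$. Independently, draw i.i.d. uniform unit vectors $\xi_0,\dots,\xi_N\in\mathbb R^{d_2}$, which we call *locks*. For $0\le t\le N$, put

$$a_t=\exp\Big(-\frac{t}{2\lambda}\Big),\quad h_t=\sum_{i=1}^ta_i^2,\quad p_t=\sum_{i=1}^ta_iu_{v_i},\quad q_t=\frac{a_t}{30}\xi_t,\quad c_t=(p_t,q_t).$$

Stage $t$ is a quadratic bowl centered at $c_t$ and restricted to a region $\mathcal R_t$, where

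$$\mathcal R_0=\mathbb R^d,\qquad \mathcal R_t=c_{t-1}+\bigcup_{\pi\text{ from }v_t}\mathcal C_\pi\quad(t\ge1).$$

The region $\mathcal R_t$ includes every continuation of the path, so it says nothing about which one is real. Its apex is the center of the previous bowl, which removes that bowl's minimum. Finding the apex requires learning the lock $\xi_{t-1}$.

### 4.3 The Hard Objective

For $0\le j\le N$, define

$$F_j(z)=\min_{0\le t\le j,\ y\in\mathcal R_t}\big\{K\|z-y\|^2+\|y-c_t\|^2-12h_t\big\},\tag{2}$$

$$f_j(x)=\max_z\big\{F_j(z)-2K\|z-x\|^2\big\}.\tag{3}$$

Write $F=F_N$. The hard objective, before rescaling, is $f=f_N$. The only hidden data on which $f_j$ depends are $v_1,\dots,v_j$ and $\xi_0,\dots,\xi_j$.

## 5 Theoretical Analysis

We first show that small gradients occur only at the end of the path and that later stages are invisible from most points. We then derive the complexity bounds. All proofs are in Appendix A.

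### 5.1 Landscape Analysis

Let $z(x)$ be the maximizer in (3) for $j=N$. A pair $(t,y)$ attaining $F(z(x))$ is *active*. The *level* of $x$ is the largest index of an active pair.

**Lemma 5.1 (Regularity and Locality).** *The maximizer is unique, and each $f_j$ has a $12K$-Lipschitz gradient. Moreover, $f^*=-12h_N$ and $f(0)-f^*\le13\lambda$. If $x$ has level at most $j$, then $f(x)=f_j(x)\ge-12h_j$ and $\nabla f(x)=\nabla f_j(x)$.*

**Lemma 5.2 (Gradient Energy Along the Path).** *If $x$ has level $t<N$, then $\|\nabla f(x)\|\ge a_t/(6K)$. For every $x\in\mathbb R^d$,*

$$f(x)-f^*\le468K^2\lambda\,\|\nabla f(x)\|^2.$$

The PL constant depends on $\lambda$ but not on $N$. Taking $N$ of order $\lambda\log(\Delta/\epsilon)$ will give the logarithmic factor.

Say that $x$ *reaches stage $t$* if $\operatorname{span}\{x',p_{t-1}\}$ exposes $v_t$. Say that $x$ *opens lock $t$* if $\|x''-q_t\|\le\|q_t\|/5$.

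**Lemma 5.3 (Hidden Stages).** *If $x$ reaches no stage greater than $j$, its level is at most $j+1$. If it also does not open lock $j$, its level is at most $j$.*

Thus the tree prevents one slice from passing many stages, and the locks make each stage cost $\Omega(d)$.

### 5.2 Complexity Analysis

**Assumption 5.4 (High-Dimensional Regime).** The parameters are *$C$-admissible in dimension $D\ge2$* if $D/\log D\ge C\Lambda$ and:

- for stationarity, $L\Delta/\epsilon^2\ge C$;
- for PL minimization, $L/\mu\ge C$ and $\epsilon\le\Delta/10$.

**Theorem 5.5 (Slice Lower Bound).** *For every $\delta\in(0,1/2]$ there are $c,C>0$ with the following property. Consider either task, with parameters that are $C$-admissible in dimension $d$. For every randomized slice algorithm with budget*

$$Q\le c\,d\,\Lambda,$$

*there is an instance on which the algorithm fails with probability at least $9/10$.*

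Applying the theorem to epochs gives the optimal dependence on effective dimension, captured energy and refresh interval.

**Theorem 5.6 (Optimal Rate for Refreshed Masks).** *There is an absolute constant $C$ such that the following holds for either task. Let $r\le\rho\le1/2$ and $\min\{\tau,d_{\rm eff}\}\ge\log_2(1/\rho)$, and let the parameters be $C$-admissible in dimension $d_{\rm eff}/\rho$. The least number of epochs that suffices to solve the task on all pairs $(f,\mathsf S)$ with capture $\rho$ is*

$$\Theta\!\left(\frac{\Lambda}{\rho}\Big(1+\frac{d_{\rm eff}}{\tau}\Big)\right).$$

*This includes $\tau=\infty$. For finite $\tau$, the corresponding number of steps is $\Theta((d_{\rm eff}+\tau)\Lambda/\rho)$.*

Without noise, Theorem A.2 of Wen et al. (2026) gives $O(d_{\rm eff}\Lambda/\rho_{\min})$ steps for PL minimization, provided one mask keeps its capture throughout. Theorem 5.6 shows that when capture is known only at refreshes, a rate of this form is attainable exactly when $\tau=O(d_{\rm eff})$, and is then optimal.

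**Corollary 5.7 (Random Masks, Oracle Masks and Point Queries).** *Consider either task, with parameters that are $C$-admissible in dimension $d$. All constants may depend on $\delta$.*

1. *If $r\le1-\delta$ and no selector is available, the optimal number of epochs is $\Theta((\Lambda/r)(1+d_{\rm eff}/\tau))$. Random masks attain it.*
2. *If $r\le1-\delta$ and the selector returns the $k$ gradient entries of largest magnitude in every row, then $\Omega(\Lambda/(r\log(\mathrm e/r)))$ epochs are needed, even for $\tau=\infty$.*
3. *The randomized complexity with exact function values is $\Theta(d\Lambda)$. The same holds if a query returns $(f(x),V^\top\nabla f(x))$ for a chosen matrix $V$ at cost $1+\operatorname{rank}V$.*

For stationarity, the first statement of part 3 is the theorem of Xia & Yuan (2026). The second answers the question of Peng et al. (2026) in the admissible regime.

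## 6 Conclusion

For noiseless smooth and PL objectives in high dimension, we have determined how many mask refreshes sparse ZO optimization needs, under the conditions of Theorem 5.6. In the worst case, the value of a refresh is governed by the energy captured at that moment, and holding the mask for more than $d_{\rm eff}$ steps gains only a constant factor.

The constants are large and have not been optimized. The hard objectives are nonconvex black-box functions, so the results do not predict behavior on language-model losses, and they do not determine the optimal dependence on minibatch noise. They show that explaining the success of a few refreshes requires structure beyond smoothness, the PL condition and energy capture at refresh time.

## A Proofs

### A.1 Notation and Standard Facts

| Symbol | Meaning |
|---|---|
| $N,\ J$ | Depth and branching number of the tree |
| $O_\pi,\ \varphi_\pi,\ \mathcal C_\pi$ | Orthant, projection length and cone of a branch |
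| $a_t,\ h_t$ | Step length and cumulative squared length |
| $c_t=(p_t,q_t),\ \mathcal R_t$ | Center and region of stage $t$ |
| $F_j,\ f_j$ | Objective through stage $j$, before and after smoothing |

**Nets and concentration.** For $\alpha\le1$, any subset of the unit ball of a $D$-dimensional normed space contains an $\alpha$-net of size at most $(3/\alpha)^D$. Let $\xi$ be a uniform unit vector in $\mathbb R^D$, let $V$ be a fixed subspace of dimension $D'\ge1$, and let $u$ be a fixed unit vector. Then

$$\Pr(\|P_V\xi\|\le\alpha)\le\Big(\frac{\mathrm e\,\alpha^2D}{D'}\Big)^{D'/2},\qquad \Pr(|\langle\xi,u\rangle|\ge\alpha)\le2\exp(-D\alpha^2/2).\tag{4}$$

See Dasgupta & Gupta (2003, Lemma 2.2) and Ball (1997, Lemma 2.2), respectively.

**Orthants.** The following facts are immediate in the orthonormal coordinates of a branch.

- **(O1)** The function $\varphi_\pi$ is 1-Lipschitz and positively homogeneous, and $\varphi_\pi(e')\ge\langle o,e'\rangle$ for every unit $o\in O_\pi$.
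- **(O2)** Adding an element of $O_\pi$ to $e'$ neither increases $\operatorname{dist}(e',O_\pi)$ nor decreases $\varphi_\pi(e')$.
- **(O3)** We have $\operatorname{dist}(e',O_\pi)^2=\|e'\|^2-\varphi_\pi(e')^2$. Hence $e\in\mathcal C_{\tilde\pi}$ and $\varphi_\pi(e')\ge\varphi_{\tilde\pi}(e')$ imply $e\in\mathcal C_\pi$.

**Centers.** Since $a_{s+1}\le a_s\le2a_{s+1}$, for $0\le s<t\le N$ we have

$$\|q_t-q_s\|\le\frac{a_{s+1}}{10},\qquad \|c_t-c_s\|\le1.1\sqrt{h_t-h_s},\qquad h_N-h_s\le\lambda a_s^2.\tag{5}$$

In particular, $c_{t-1}$ and $c_t$ both belong to $\mathcal R_t$. We also use $\theta\le1/100$ throughout.

### A.2 Proof of Lemma 4.1

*Proof.* Working down the tree, draw each $u_v$ uniformly from the unit sphere orthogonal to the vectors of its ancestors, independently given those vectors. Property 1 holds by construction.

Condition on the vectors from the root to an internal vertex. The subtrees of its children are then independent. Each branch from a child is a uniformly random orthonormal frame in the orthogonal complement of the conditioned vectors. For large $C_0$, this complement has dimension between $d/2$ and $d$.

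*Property 2.* Fix branches from two distinct siblings and take $1/4$-nets of their unit coefficient spheres. The supremum of $|\langle e,\tilde e\rangle|$ over the spheres is at most twice its maximum over the nets. A pair of such branches is determined by its two leaves. By (4), the probability of any violation is at most $2(12J)^{2N}\exp(-d/64)$, which is below $1/4$ for large $C_0$.

*Property 3.* Fix an internal vertex and a subspace $E$ of the stated dimension. Let $V\subseteq\mathbb R^{d_1}$ be the orthogonal complement of $E$ and the conditioned vectors. Then

$$\dim V\ge\tfrac34\delta d-3-N\ge\tfrac12\delta d.$$

Any vector $e$ satisfies $\operatorname{dist}(e,E)\ge\|P_Ve\|$. By (4), a fixed unit combination of the vectors of a branch is therefore within $14\theta$ of $E$ with probability at most $\exp(-\delta d/4)$.

Call a child *close to $E$* if the span of one of its branches contains a unit vector within $13\theta$ of $E$. A union bound over branches and over a $\theta$-net of coefficients shows that a child is close with probability at most

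$$(3J/\theta)^N\exp(-\delta d/4)\le\exp(-\delta d/8).$$

The orthogonal projections onto the permitted subspaces have a $\theta$-net in operator norm of size at most $(3/\theta)^{d^2}$. If some subspace exposes $d^2$ children, then all of them are close to one subspace in the net. By independence, this has probability at most

$$\big((3J/\theta)\exp(-\delta d/8)\big)^{d^2}\le\exp(-d^2).$$

There are at most $J^N\le\exp(d)$ internal vertices. All three properties thus hold together with positive probability. □

### A.3 Proof of Lemma 5.1

*Proof.* The function

$$\psi_j(z)=2K\|z\|^2-F_j(z)=K\|z\|^2+\max_{t\le j,\ y\in\mathcal R_t}\big\{2K\langle z,y\rangle-K\|y\|^2-\|y-c_t\|^2+12h_t\big\}$$

is finite and $2K$-strongly convex, and $f_j(x)=\psi_j^*(4Kx)-2K\|x\|^2$. We use two standard facts (Hiriart-Urruty & Lemaréchal, 2001). The conjugate of a $2K$-strongly convex function has a $1/(2K)$-Lipschitz gradient. The subdifferential of the maximum of a compact family of affine functions is the convex hull of the slopes attaining the maximum.

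The first fact shows that the maximizer $z=\nabla\psi_j^*(4Kx)$ is unique and 2-Lipschitz in $x$. Hence $\nabla f_j(x)=4K(z-x)$ is $12K$-Lipschitz.

The second fact applies because, for bounded $z$, the maximum can be restricted to bounded $y$. For $j=N$, the optimality condition $4Kx\in\partial\psi_N(z)$ becomes

$$x=\frac{z+\bar y}{2},\qquad\nabla f(x)=2K(z-\bar y),\qquad\bar y\in\operatorname{conv}\{y:(t,y)\text{ is active}\}.\tag{6}$$

If all active indices are at most $j$, then $F_j(z)=F(z)$, and the same $\bar y$ shows that $4Kx\in\partial\psi_j(z)$. So $z$ is also the maximizer for $f_j$, and the values and gradients agree.

Finally, $f_j\ge F_j\ge-12h_j$. The bound $F(z)\le K\|z-c_N\|^2-12h_N$ gives $f(c_N)\le-12h_N$, so $f^*=-12h_N$. The pair $(t,y)=(0,0)$ gives $F(z)\le K\|z\|^2+\|c_0\|^2$, so $f(0)\le1$. Since $h_N\le\lambda$, the initial gap is at most $13\lambda$. □

### A.4 Geometry of the Active Pairs

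Fix $x$ of level $t$ and write

$$z=z(x),\qquad a=a_t,\qquad\gamma=\|z-c_t\|,\qquad\nu=\theta\gamma/120.$$

Let $\mathcal B$ be the closed ball of radius $\nu$ about $z$.

**Lemma A.1.** *The point $x$ and every active $y$ belong to $\mathcal B$.*

*Proof.* Let $s$ be the largest index in $\{1,\dots,t\}$ with $\ell:=\sqrt{h_t-h_{s-1}}\ge3\gamma/\theta$, and put $s=0$ if there is none. In either case, $h_t-h_s\le9\gamma^2/\theta^2$.

We claim that $z\in\mathcal R_s$. This is clear for $s=0$. Otherwise, let $e=z-c_{s-1}$ and $\pi=(v_s,\dots,v_N)$. The vector $e'$ is within $\gamma$ of $p_t-p_{s-1}\in O_\pi$, which has norm $\ell$. Therefore

$$\varphi_\pi(e')\ge\tfrac23\ell,\qquad\operatorname{dist}(e',O_\pi)\le\gamma\le\tfrac13\theta\ell,\qquad\|e''\|\le\gamma+\tfrac1{10}a_s\le\tfrac23\ell,$$

which proves the claim. Using the pair $(s,z)$ in (2), together with (5), gives

$$F(z)+12h_t\le\|z-c_s\|^2+12(h_t-h_s)\le2\gamma^2+16(h_t-h_s)\le K\nu^2.$$

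An active pair $(i,y)$ has $i\le t$, so $K\|z-y\|^2\le F(z)+12h_i\le K\nu^2$. By (6), $x$ also lies in $\mathcal B$. □

Now suppose that $t\ge1$. Choose an active pair $(t,y_*)$ and a branch $\pi_t$ from $v_t$ with $y_*-c_{t-1}\in\mathcal C_{\pi_t}$. Let $o$ be the projection of $y_*'-p_{t-1}$ onto $O_{\pi_t}$, and put

$$\sigma=\|o\|,\qquad\omega=\theta\sigma+2\nu.$$

By (1), $\|y_*-c_{t-1}\|\le1.5\sigma$. Thus $\gamma\le\nu+1.5\sigma+1.1a$, which gives

$$\gamma\le2(\sigma+a),\qquad2\nu\le\theta(\sigma+a)/30.\tag{7}$$

For $1\le s<t$, let $\pi_s$ be the branch consisting of $v_s,\dots,v_{t-1}$ followed by $\pi_t$. For $0\le j<t$, the vector $o_j=p_{t-1}-p_j+o$ lies in $O_{\pi_{j+1}}$ and has $\|o_j\|^2=h_{t-1}-h_j+\sigma^2$. Every $y\in\mathcal B$ is within $2\nu$ of $y_*$, so

$$\|y'-p_j-o_j\|\le\omega,\qquad\|y''-q_{t-1}\|\le\sigma+2\nu,\qquad\|y-c_{t-1}\|\le1.5\sigma+2\nu.\tag{8}$$

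Call a vector $\zeta$ *feasible at $(s,y)$* if $y-\eta\zeta\in\mathcal R_s$ for all sufficiently small $\eta>0$. Define the linear map $A(e',e'')=(e',2e'')$.

**Lemma A.2.** *Let $1\le s<t$.*

1. *If $h_{t-1}-h_{s-1}\ge\sigma^2/4$, then $\mathcal B$ lies in the interior of $\mathcal R_s$.*
2. *If $\sigma>2a$ and $y\in\mathcal B\cap\mathcal R_s$, then $A(y-c_{t-1})$ is feasible at $(s,y)$.*

*Proof.* Take $y\in\mathcal B$. Put $e=y-c_{s-1}$ and $\ell=\sqrt{h_{t-1}-h_{s-1}}$, so that $\ell\ge a_s\ge a$.

*Part 1.* Since $\sigma\le2\ell$, (7) gives $2\nu\le\theta\ell/10$ and $\omega\le0.021\ell$. By (8),

$$\varphi_{\pi_s}(e')\ge\sqrt{\ell^2+\sigma^2}-\omega\ge\sigma+(\sqrt5-2)\ell-\omega\ge\sigma+0.2\ell.$$

On the other hand,

$$\operatorname{dist}(e',O_{\pi_s})\le\omega\le\theta(\sigma+0.1\ell),\qquad\|e''\|\le\sigma+2\nu+a_s/10\le\sigma+0.11\ell.$$

Both inequalities in (1) are therefore strict.

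*Part 2.* Here $\omega\le\sigma/50$. Choose a branch $\pi$ from $v_s$ with $e\in\mathcal C_\pi$. We first show that $\pi$ can be taken to pass through $v_t$.

Suppose that it leaves the hidden path after $v_j$, where $s\le j<t$, and continues along a branch $\tilde\pi$ from a sibling of $v_{j+1}$. By (8) and property 2 of Lemma 4.1,

$$\varphi_{\tilde\pi}(y'-p_j)\le\tfrac12\|o_j\|+\omega\le\|o_j\|-\omega\le\varphi_{\pi_{j+1}}(y'-p_j).$$

Both continuations are orthogonal to $p_j-p_{s-1}$, and $\pi$ and $\pi_s$ agree up to $v_j$. Hence $\varphi_\pi(e')\le\varphi_{\pi_s}(e')$, and (O3) lets us replace $\pi$ by $\pi_s$.

We may thus assume that $p_{t-1}-p_{s-1}\in O_\pi$. Put $\chi=\varphi_\pi(e')$. By (1) and (8),

$$\chi\ge\frac{\|e'\|}{1.01}\ge\frac{0.98\|o_{s-1}\|}{1.01}\ge\frac{a_s}{2}.$$

Subtracting $\eta A(y-c_{t-1})$ changes $e$ to

$$\big((1-\eta)e'+\eta(p_{t-1}-p_{s-1}),\ \ (1-2\eta)e''+2\eta(q_{t-1}-q_{s-1})\big).$$

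By (O1) and (O2), the first component has projection length at least $(1-\eta)\chi$ and lies within $(1-\eta)\theta\chi$ of $O_\pi$. The second has norm at most $(1-2\eta)\chi+\eta a_s/5\le(1-\eta)\chi$. The new vector therefore lies in $\mathcal C_\pi$. □

### A.5 Proof of Lemma 5.2

*Proof.* We keep the notation of Appendix A.4 and begin with two observations.

First, let $s<N$ be an active index. Then $F(z)\ge-12h_s$. The pair $(s+1,c_s)$ gives $F(z)\le K\|z-c_s\|^2+2a_{s+1}^2-12h_{s+1}$. Hence

$$K\|z-c_s\|^2\ge10a_{s+1}^2\ge a_s^2.\tag{9}$$

Second, for an active pair $(s,y)$, write $g=2K(z-y)$. Minimality of $y$ in (2) implies

$$\langle g,\zeta\rangle\ge2\langle y-c_s,\zeta\rangle\qquad\text{for every }\zeta\text{ feasible at }(s,y).\tag{10}$$

In particular, if $y-c_s$ is feasible, then

$$\langle g,z-c_s\rangle\ge2K\|z-y\|^2+2\|y-c_s\|^2\ge\|z-c_s\|^2.\tag{11}$$

By (6), $\nabla f(x)$ is a convex combination of the vectors $g$, so it inherits any linear inequality that they all satisfy. We use this to prove

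$$\|\nabla f(x)\|\ge\frac{\gamma}{6\sqrt K}.\tag{12}$$

If $t=0$, every vector is feasible and (11) gives (12). Assume now that $t\ge1$.

**Case 1: $\sigma>2a$.** Then $\omega\le\sigma/50$, $\|z-c_{t-1}\|\le2\sigma$ and $\gamma\le3\sigma$.

Let $j$ be the largest index in $\{1,\dots,t-1\}$ with $h_{t-1}-h_{j-1}\ge\sigma^2/4$, and put $j=0$ if there is none. Then $z\in\mathcal R_j$ by Lemma A.2. Also $h_{t-1}-h_j\le\sigma^2/4$, so $\|z-c_j\|\le3\sigma$. Every active index $s$ satisfies $-12h_s\le F(z)\le9\sigma^2-12h_j$, and therefore

$$h_{t-1}-h_s\le\sigma^2.$$

Let $(s,y)$ be active and put $e=y-c_{t-1}$. The vector $Ae$ is feasible at $(s,y)$. This is trivial for $s=0$, follows from (1) for $s=t$, and follows from Lemma A.2 otherwise. Expand

$$\langle y-c_s,Ae\rangle=\|e'\|^2+\langle p_{t-1}-p_s,e'\rangle+2\big(\|e''\|^2+\langle q_{t-1}-q_s,e''\rangle\big).$$

We bound the three terms in turn.

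- By (8), $0.98\sigma\le\|e'\|\le1.02\sigma$.
- For $s<t$, the vector $p_{t-1}-p_s$ is orthogonal to $o$ and has norm at most $\sigma$, so the second term is at least $-\sigma\omega$. For $s=t$, it is at least $-a\|e'\|\ge-0.51\sigma^2$.
- By (5), $\|q_{t-1}-q_s\|\le\sigma/10$, so the third term is at least $-\sigma^2/200$.

The sum is at least $0.4\sigma^2$. Since $\langle g,A(z-y)\rangle\ge0$, (10) yields $\langle g,A(z-c_{t-1})\rangle\ge0.8\sigma^2$. As $\|A(z-c_{t-1})\|\le4\sigma$, we obtain $\|\nabla f(x)\|\ge\sigma/5\ge\gamma/15$.

**Case 2: $\sigma\le2a$.** Then $\gamma\le6a$, $\nu\le a/100$, and every point of $\mathcal B$ is within $3.1a$ of $c_{t-1}$. The ball $\mathcal B$ lies in the interior of $\mathcal R_{t-1}$, by Lemma A.2 or because $t=1$. Thus $F(z)\le10a^2-12h_{t-1}$. A pair with index at most $t-2$ has value at least $12a^2-12h_{t-1}$, so only $t-1$ and $t$ can be active. Write $u=u_{v_t}$.

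*Case 2a: $t-1$ is active.* Active pairs with index $t-1$ satisfy (11). At an active pair $(t,y)$, the vector $y-c_{t-1}$ is feasible because $\mathcal R_t$ is a cone with apex $c_{t-1}$. By (10),

$$\begin{aligned}\langle g,z-c_{t-1}\rangle&\ge2K\|z-y\|^2+2\langle y-c_t,y-c_{t-1}\rangle\\&\ge K\|z-y\|^2+\|y-c_t\|^2-\|c_t-c_{t-1}\|^2\\&\ge F(z)+12h_t-2a^2\ \ge\ 10a^2\ \ge\ \|z-c_{t-1}\|^2.\end{aligned}$$

The last line uses $F(z)\ge-12h_{t-1}$. With (9), this gives

$$\|\nabla f(x)\|\ge\|z-c_{t-1}\|\ge a/\sqrt K\ge\gamma/(6\sqrt K).$$

*Case 2b: only $t$ is active, and $\langle u,z'-p_{t-1}\rangle\le a/2$.* By (O2), $\zeta=(-u,0)$ is feasible at every active pair. By (10), $\langle g,\zeta\rangle\ge2(a/2-\nu)\ge a/2$. Hence $\|\nabla f(x)\|\ge\gamma/12$.

*Case 2c: only $t$ is active, and $\langle u,z'-p_{t-1}\rangle>a/2$.* Let $(t,y)$ be active, with $e=y-c_{t-1}\in\mathcal C_\pi$ and $\chi=\varphi_\pi(e')$. The normalized projection $\hat o$ of $e'$ onto $O_\pi$ satisfies

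$$\langle\hat o,u\rangle=\frac{\langle e',u\rangle}{\chi}\ge\frac{0.49}{3.1}>\frac1{10}.$$

Moving $y$ toward $c_t$ replaces $e$ by $(1-\eta)e+\eta(au,\,q_t-q_{t-1})$. By (O1), the new projection length is at least $(1-\eta)\chi+\eta a/10$. By (5), this bounds the norm of the new second component. By (O2), the first constraint in (1) also persists. Thus $y-c_t$ is feasible, and (11) gives $\|\nabla f(x)\|\ge\gamma$.

This proves (12). If $t<N$, then (9) gives $\gamma\ge a_t/\sqrt K$, so $\|\nabla f(x)\|\ge a_t/(6K)$. Finally, $f(x)\le F(z)\le K\gamma^2-12h_t$. By (5),

$$f(x)-f^*\le K\gamma^2+12\lambda a_t^2\,\mathbf 1\{t<N\}\le36K^2(1+12\lambda)\|\nabla f(x)\|^2.$$

Since $\lambda\ge1$, the lemma follows. □

### A.6 Proof of Lemma 5.3

*Proof.* Let $x$ have level $t\ge1$. By Lemma A.1, the bounds (8) apply to $x$.

Suppose that $t\ge2$. Then $x'-p_{t-2}$ is within $\omega$ of $o_{t-2}\in O_{\pi_{t-1}}$. By (7), $\omega\le2\theta\max\{a,\sigma\}\le2\theta\|o_{t-2}\|$. So $x$ reaches stage $t-1$, which proves the first assertion.

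For the second, it suffices to show that $x$ reaches stage $t$ or opens lock $t-1$. If $\sigma>a/300$, then (7) gives $\omega\le12\theta\sigma$. Since $x'-p_{t-1}$ is within $\omega$ of $o$, the point reaches stage $t$. If $\sigma\le a/300$, then

$$\|x''-q_{t-1}\|\le\sigma+2\nu\le a/150\le\|q_{t-1}\|/5,$$

so it opens lock $t-1$. □

### A.7 Proof of Theorem 5.5

*Proof.* Assume that $d/\log d\ge C_0N$, increasing $C_0$ if necessary, and that $Q\le\delta dN/512$. We first show that, on the random objective $f$, the output has level at most $N/2$ with probability at least $9/10$.

Fix the algorithm's random seed. Extend its rules arbitrarily to inconsistent transcripts, keeping the same budget. Treat its output as one further call of cost one.

**A simulated run.** Divide the calls into phases labeled $j=0,2,4,\dots$. A call is *cheap* if the total cost of its phase, including that call, is at most $d_2/8$. In phase $j$, answer cheap calls using $f_j$. Answer the first call that is not cheap using $f_{j+1}$, and then start phase $j+2$.

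At most $8(Q+1)/d_2\le N/8$ phases are completed, so every label satisfies $j+1\le N/2$. Each phase contains at most $d$ calls. Consider two events in this run.

- $\mathcal E_1$: for some $j$, a slice in phase $j$ contains a point that reaches a stage greater than $j$.
- $\mathcal E_2$: for some $j$, a cheap slice in phase $j$ contains a point that opens lock $j$.

If neither occurs, Lemmas 5.1 and 5.3 show that every simulated answer, including its gradient information, is the true answer. By induction the real run equals the simulated run, and its output has level at most $N/2$.

**Probability of $\mathcal E_1$.** Fix a phase $j$, a position within it, and a stage $i>j$. Condition on all locks and on $v_1,\dots,v_{i-1}$. These data determine whether the call occurs and which slice $\mathcal S$ it uses. The subspace

$$E=\operatorname{span}\big(\{x':x\in\mathcal S\}\cup\{p_{i-1}\}\big)$$

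is then fixed and has dimension at most $(1-\delta)d+2$. The vertex $v_i$ is still uniform among $J$ children. By Lemma 4.1, $E$ exposes it with probability at most $d^{-3}$. There are at most $N^2d$ choices of phase, position and stage, so $\Pr(\mathcal E_1)\le N^2/d^2$.

**Probability of $\mathcal E_2$.** Fix $j$ and condition on the path and on $\xi_0,\dots,\xi_{j-1}$. This determines the run before phase $j$, and $\xi_j$ is still uniform.

The cheap calls of this phase request at most $\lfloor d_2/8\rfloor$ bits in total. For each bit string of that length, consider a modified run that reads the requested bits from the string. The cheap calls of the simulated run agree with those of one modified run. We bound the probability of opening the lock for a fixed string.

Let $H_i$ be the span of $\xi_0,\dots,\xi_{j-1}$ and of the components $x''$ of all points in the first $i$ cheap slices. Then

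$$\dim H_i\le N+d_2/8\le d_2/4.$$

The values of $f_j$ on these slices depend on $\xi_j$ only through $P_{H_i}\xi_j$. Indeed, two unit vectors with the same projection are exchanged by a reflection that fixes $H_i$ pointwise. Applied to the second block of coordinates, this reflection preserves $\mathcal R_0,\dots,\mathcal R_j$, fixes $c_0,\dots,c_{j-1}$, and fixes each queried point. It exchanges the two versions of $c_j$, so (2) and (3) give equal values.

The modified run can therefore be generated by revealing inner products of $\xi_j$ with orthonormal vectors, each chosen from the preceding answers. Continue until exactly $\lfloor d_2/4\rfloor$ have been revealed. At every step, the unrevealed component of $\xi_j$ is conditionally uniform on a sphere in the orthogonal complement. The revealed numbers thus have the same joint law as the first coordinates of a uniform unit vector.

Opening the lock implies $\operatorname{dist}(\xi_j,H_i)\le1/5$ for some $i$, so the final unrevealed component has norm at most $1/5$. By (4), this has probability at most

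$$(4\mathrm e/75)^{3d_2/8}\le\exp(-d_2/2).$$

Summing over strings and phases gives $\Pr(\mathcal E_2)\le N\exp(-d_2/4)$. For large $C_0$, the two probabilities sum to at most $1/10$.

Averaging over the seed, some fixed objective in the family gives an output $\hat x$ of level at most $N/2$ with probability at least $9/10$. By Lemmas 5.1 and 5.2, such an output satisfies

$$\|\nabla f(\hat x)\|^2\ge\frac{\exp(-N/\lambda)}{36K^2},\qquad f(\hat x)-f^*\ge6N\exp(-N/\lambda).\tag{13}$$

**Rescaling.** Put $\tilde f(w)=\alpha f(\beta w)$, where $\alpha=\Delta/(13\lambda)$ and $\beta^2=L/(12K\alpha)$. Calls to $\tilde f$ can be simulated by calls to $f$ at the same cost. The function $\tilde f$ is $L$-smooth, has initial gap at most $\Delta$, and satisfies

$$\|\nabla\tilde f(w)\|^2=\frac{L\Delta}{156K\lambda}\|\nabla f(\beta w)\|^2,\qquad\tilde f-\tilde f^*\le\frac{5616K^3\lambda}{L}\|\nabla\tilde f\|^2.$$

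For stationarity, take $N=\lambda=\lfloor\Lambda/(20000K^3)\rfloor$. By (13), the squared gradient norm at the output is at least $L\Delta/(16000K^3N)>\epsilon^2$.

For PL minimization, take

$$\lambda=\frac{L}{11232K^3\mu},\qquad N=\Big\lceil\frac\lambda2\log\frac\Delta\epsilon\Big\rceil.$$

Then $\tilde f$ is $\mu$-PL, and $N\ge\lambda\ge4$ for large $C$. By (13) and $\Delta\ge10\epsilon$, the gap at the output is at least

$$\tfrac6{13}\exp(-1/4)\sqrt{\Delta\epsilon}>\epsilon.$$

In both cases, for large $C$ we have $N\ge4$ and $c_1\Lambda\le N\le\Lambda$, where $c_1>0$ depends only on $\delta$. Admissibility supplies the dimension condition. The theorem follows with $c=\delta c_1/512$. □

### A.8 Proof of Theorem 5.6

*Proof.* Put $\bar\tau=\min\{\tau,d_{\rm eff}\}$.

*Lower bound.* Let $B=\lfloor1/\rho\rfloor\ge2$. Since $\rho\ge r$, we have $Bk\le n$. Divide the first $Bk$ columns into $B$ blocks of $k$ columns. Consider objectives that depend only on these $d'=Bd_{\rm eff}$ entries, and let the selector return the block with the most gradient energy. Every such pair has capture at least $1/B\ge\rho$.

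We simulate an epoch with the slice oracle in $\mathbb R^{d'}$, taking $\delta=1/2$. The selector needs one point call with $\lceil\log_2B\rceil\le\bar\tau$ bits. The evaluations need either $2\tau$ point calls or one slice of dimension at most $d_{\rm eff}\le d'/2$. Choosing the cheaper option, an epoch costs at most $4\bar\tau$.

Since $d_{\rm eff}/(2\rho)\le d'\le d_{\rm eff}/\rho$, Theorem 5.5 applies in dimension $d'$ when $C$ is large. The number of epochs must be at least

$$\frac{c\,d'\Lambda}{4\bar\tau}\ge\frac{c\Lambda}{8\rho}\max\Big\{1,\frac{d_{\rm eff}}{\tau}\Big\}.$$

*Upper bound.* Start at zero. In each epoch, take the selector's mask at the current point $\mathbf W$ and choose a uniformly random set $I$ of $\bar\tau$ of its entries. Estimate these partial derivatives by central differences, obtaining $\nabla_If(\mathbf W)+e$ with $e$ supported on $I$. By smoothness, $\|e\|$ can be made uniformly as small as desired. A step of size $1/L$ gives

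$$f(\mathbf W^+)\le f(\mathbf W)-\frac{\|\nabla_If(\mathbf W)\|^2-\|e\|^2}{2L}.$$

With $\bar\rho=\rho\bar\tau/d_{\rm eff}$, we have $\mathbb E_I\|\nabla_If(\mathbf W)\|^2\ge\bar\rho\|\nabla f(\mathbf W)\|^2$.

For stationarity, run $\lceil8\Lambda/\bar\rho\rceil$ epochs and output the starting point of a uniformly random one. Telescoping bounds its expected squared gradient norm by $\epsilon^2/4$, plus an arbitrarily small error.

For PL minimization, run $R=\lceil2\Lambda/\bar\rho\rceil$ epochs. The expected final gap is at most $(1-\bar\rho\mu/L)^R\Delta\le\epsilon/10$, plus an arbitrarily small error. Markov's inequality completes both cases. □

### A.9 Proof of Corollary 5.7

*Proof.* For part 1, an epoch costs at most $\min\{2\tau,1+d_{\rm eff}\}\le2\bar\tau$. Theorem 5.5 gives the lower bound. A uniformly random mask captures a fraction $r$ of the gradient energy in expectation, so the method of Appendix A.8 gives the upper bound.

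For part 2, the selector's answer can be encoded in $\lceil m\log_2\binom nk\rceil\le1+d_{\rm eff}\log_2(\mathrm e/r)$ bits. An epoch therefore costs $O(d_{\rm eff}\log(\mathrm e/r))$, and Theorem 5.5 applies.

For part 3, a query with $\operatorname{rank}V\le d/2$ is answered by the slice $x+\operatorname{range}V$ at the same cost. Any other query is answered by a point call with $b=\infty$, at cost $d\le2\operatorname{rank}V$. This gives the lower bound for both oracles. Gradient descent with coordinate finite differences attains it. □
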